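\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lav}{\lambda_{\mathrm{av}}}
\newcommand{\VCL}{V_{\mathrm{CL}}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Sharp dividend guarantees for a catastrophe insurer with stationary claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper we ask how much the shareholders of an insurer can lose when claims cluster in time, as they do after natural catastrophes. The criterion is expected discounted dividends until ruin. We prove that in every stationary Cox model with observed environment, a company without initial capital is worth at least half as much as in the Cram\'er--Lundberg model with the same premium rate, mean claim intensity and claim size distribution. The factor $1/2$ is best possible, and no constant factor holds for all initial capitals. We then solve the dividend problem in which the claim history is observed, but its law is only known to be stationary with a given positive safety loading. For every initial capital we find the minimax value, an optimal strategy and a worst-case claim process explicitly. As the discount rate tends to zero, Cox models with any prescribed claim size distribution of finite mean attain the minimax value asymptotically.
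\end{abstract}

\section{Introduction}

Valuing an insurance company by the dividends it can pay before ruin goes back to de Finetti \cite{deF}. In the Cram\'er--Lundberg model the resulting control problem is well understood, see Gerber \cite{Ger}, Azcue \& Muler \cite{AM} and Avram et al.\ \cite{APP}. Catastrophe claims, however, do not arrive as a Poisson stream. Among the alternatives studied so far are regime switching \cite{JP}, randomly varying profitability \cite{RRS}, renewal arrivals \cite{Miao} and, with capital injections, Hawkes and Markov additive models \cite{ACL,Noba}. Each of these works takes the law of the surplus as known.

Albrecher, Azcue \& Muler \cite{AAM} treated claims that arrive with an observed shot-noise intensity, with a premium that depends on this intensity only through its long-run mean. In all their numerical examples the company was worth more than its Cram\'er--Lundberg counterpart, and they interpreted this as an upward potential of catastrophe business. They reached a similar conclusion for a climate tipping point in \cite{AAM2}. They also stress that the shot-noise model is a simplification. This raises the question of the downside: what can shareholders count on if the true catastrophe dynamics are different, or unknown?

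For ruin probabilities, such questions are classical. Asmussen et al.\ \cite{AFRS} give conditions under which Markov modulation makes ruin more likely than in the averaged Poisson model, in parallel with Ross's conjecture for queues (see Rolski \cite{Rol}). Bj\"ork \& Grandell \cite{BG} showed that for stationary ergodic arrivals the ruin probability from zero capital depends only on the safety loading. We are not aware of results of comparable generality for optimal dividends.

In this paper we prove two such results. Let $p$ be the premium rate, $q$ the discount rate and $V(x)$ the optimal value with initial capital $x$. First, in every stationary Cox model with observed environment,
\[
V(x)\ge x+\tfrac12\VCL(0),
\]
where $\VCL$ is the value in the averaged Cram\'er--Lundberg model. No Markov property, moment condition on the claim sizes or net profit condition is needed, and $1/2$ cannot be improved. Second, among all stationary claim processes with observed history and mean claim rate $\rho p$, where $0<\rho<1$, the smallest possible value is exactly
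\[
x+\frac pq\,\Phi(\rho),\qquad
\Phi(\rho)=\max_{\gamma>0}\Big\{\int_0^\infty\frac{\gamma(1-\gamma)}{e^{s}-\gamma e^{\gamma s}}\,ds-\gamma\rho\Big\},
\]
with the integrand extended by continuity to $\gamma=1$. One explicit strategy earns at least this amount in all of these models.

The lower bounds do not come from a Hamilton--Jacobi--Bellman equation. We found a company at every past date, expose all of them to the same claims, and weight each by the discount factor since its foundation. By stationarity, the value of one company equals the mean current dividend rate of this population. Our strategies are designed so that the capital profile of the population is governed by a single number. In the second result the counting is a discounted form of the argument behind the ballot theorems of Tak\'acs \cite{Tak} and Kallenberg \cite{Kal}.

The paper is organized as follows. Section \ref{s:model} describes the model and Section \ref{s:basic} collects basic bounds. Section \ref{s:cox} compares Cox models with the Cram\'er--Lundberg model, and Section \ref{s:minimax} solves the minimax problem. Section \ref{s:asym} shows that both results are sharp within the Cox class. Section \ref{s:num} gives numerical values and Section \ref{s:concl} concludes. The proofs are in the appendix.

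\section{The model}\label{s:model}

Let $S$ be a locally finite random measure on $\mathbb R$, where $S(s,t]$ is the total claim amount in $(s,t]$. The information of the company is a filtration $(\mathcal F_t)_{t\in\mathbb R}$ such that $\mathcal F_t$ contains all claims up to time $t$. In particular, $\mathcal F_0$ contains the past loss record of the portfolio.

A company founded at time $0$ with capital $x\ge0$ and premium rate $p>0$ has surplus
\[
X_t=x+pt-S(0,t]-L_t,
\]
where $L_t$ denotes the cumulative dividends. Its ruin time is
\[
\tau=\inf\{t>0:\ x+pt-S(0,t]-L_{t-}<0\}.
\]
A strategy $L$ is admissible if it is adapted, c\`adl\`ag and non-decreasing, with $0\le L_0\le x$ and $X_t\ge0$ for $t<\tau$. For $q>0$ we set
\[
J(L;x)=\E\Big(L_0+\int_{(0,\tau)}e^{-qt}\,dL_t\Big),\qquad V(x)=\sup_L J(L;x).
\]
The expectation also averages over $\mathcal F_0$.

\begin{definition}
The claim process is \emph{stationary} if the law of $S$ is invariant under time shifts. Its \emph{loss ratio} is $\rho=\E S(0,1]/p$. A safety loading $\eta>0$ corresponds to $\rho=1/(1+\eta)$.
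\end{definition}

This allows arbitrary dependence between claim times and claim sizes.

\begin{definition}
An \emph{environment} is a progressively measurable process $(\nu_t)_{t\in\mathbb R}$ of finite measures on $(0,\infty)$ whose total mass $\lambda_t$ is locally integrable. In a \emph{Cox model}, the pairs of claim times and claim sizes form, given the environment, a Poisson process with mean measure $\nu_t(dz)\,dt$. The model is \emph{stationary} if $(\nu_t)$ is stationary and
\[
\E\,\nu_0=\lav F_U
\]
for some $\lav\in(0,\infty)$ and some distribution $F_U$.
\end{definition}

So the environment is observed, as in \cite{AAM}. We write $U$ for a random variable with law $F_U$, and $\VCL$ for the optimal value in the Cram\'er--Lundberg model $\nu_t\equiv\lav F_U$ with the same $p$ and $q$.

The case $\nu_t=\lambda_tF_U$ gives i.i.d.\ claim sizes. The general form also lets catastrophe claims have their own size distribution. The model of \cite{AAM}, in its stationary version, has $\nu_t=\lambda_tF_U$ and
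\begin{equation}\label{shot}
\lambda_t=\underline\lambda+\sum_{T_k\le t}Y_ke^{-d(t-T_k)},\qquad \lav=\underline\lambda+\frac{\beta\,\E Y_1}{d}.
\end{equation}
Here $(T_k)$ is a Poisson process of rate $\beta$ on $\mathbb R$, and the $Y_k$ are independent of it, positive and i.i.d.

\section{Basic results}\label{s:basic}

The proofs for this section are in Appendix \ref{a:basic}. We first identify the largest value that catastrophe risk can produce.

\begin{proposition}\label{p:basic}
In every stationary Cox model,
\[
x+\frac{p}{q+\lav}\le V(x)\le x+\frac pq.
\]
For fixed $p,q,\lav$ and $F_U$, the upper bound is the supremum of $V(x)$ over the shot-noise models (\ref{shot}).
\end{proposition}

We will also need the following standard limit.

\begin{proposition}\label{p:CL}
Let $\rho=\lav\E U/p<1$, and let $\phi(x)$ be the survival probability in the Cram\'er--Lundberg model without dividends, so that $\phi(0)=1-\rho$. Then
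\[
\lim_{q\downarrow0}q\,\VCL(x)=p(1-\rho)\phi(x).
\]
\end{proposition}

For small $q$, rare and large catastrophes can therefore multiply the value at zero capital by almost $(1-\rho)^{-2}$. The rest of the paper concerns the opposite direction.

\section{Comparison with the Cram\'er--Lundberg model}\label{s:cox}

The proofs for this section are in Appendix \ref{a:cox}. In a Cox model, put
\[
K_t(y)=qy+\int\min(z,y)\,\nu_t(dz),\qquad y\ge0,
\]
and consider the equation
\begin{equation}\label{M}
M_t'=p-K_t(M_t).
\end{equation}
The difference quotients of $K_t$ lie in $[q,q+\lambda_t]$. Hence (\ref{M}) preserves $[0,p/q]$ and contracts at rate $q$, so it has a unique solution on $\mathbb R$ with values in this interval. This \emph{target capital} $M_t$ depends only on the past of the environment. It is stationary if the environment is.

Let $L^C$ be the strategy that pays out $x$ at once and afterwards pays dividends at the rate
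\begin{equation}\label{rateC}
K_t(M_t)-K_t(M_t-X_t).
\end{equation}
Under this rule the shortfall $D_t=M_t-X_t$ solves $D_t'=-K_t(D_t)$ between claims and jumps upwards by the size of each claim. Thus $0\le X_t\le M_t$ before ruin, and $L^C$ is admissible. It uses the path of the environment, but not its law. Define
\[
R=\frac1p\int_0^\infty\big(p-qy-\lav\E\min(U,y)\big)^+dy.
\]

\begin{proposition}\label{p:R}
In every stationary Cox model, $J(L^C;x)\ge x+R$.
\end{proposition}

\begin{proposition}\label{p:2R}
For all $p,q,\lav$ and $F_U$, we have $R\le\VCL(0)\le2R$.
\end{proposition}

Together these give our first main result.

\begin{theorem}\label{t:half}
In every stationary Cox model, for all $p,q>0$ and $x\ge0$,
\[
V(x)\ge J(L^C;x)\ge x+\tfrac12\VCL(0).
\]
In particular, $V(0)\ge\frac12\VCL(0)$.
\end{theorem}

Corollary \ref{c:sharp} will show that $1/2$ is best possible. Stationarity can be replaced by an average over the founding date, which covers trends such as climate change.

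\begin{proposition}\label{p:trend}
Consider any Cox model and $T>0$ such that $T^{-1}\int_0^T\E\nu_t\,dt=\lav F_U$ with $0<\lav<\infty$. Solve (\ref{M}) with $M_0=0$. Let $J_s$ be the expected dividends, discounted to time $s$, of a company founded at $s$ with zero capital and dividend rate (\ref{rateC}). Then
\[
\frac1T\int_0^TJ_s\,ds\ge\tfrac12\VCL(0)-\frac{p}{q^2T}.
\]
\end{proposition}

\section{The minimax problem for stationary claims}\label{s:minimax}

We now assume only that $S$ is stationary with loss ratio $\rho\in(0,1)$. The proofs for this section are in Appendix \ref{a:minimax}.

For $\gamma>0$ and $m\in[0,1]$, let $E_\gamma(s)=\int_0^se^{(\gamma-1)u}du$ and
\begin{equation}\label{sigma}
\sigma(m)=\int_0^\infty\frac{e^{-s}\,ds}{1+(\gamma-m)^+E_\gamma(s)}\in(0,1].
\end{equation}
Further, let
\[
\alpha(\gamma)=\gamma\sigma(0),\qquad \Phi(\rho)=\sup_{\gamma>0}\{\alpha(\gamma)-\gamma\rho\}.
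\]
Evaluating $E_\gamma$ gives the formula for $\Phi$ in the introduction.

We first describe the strategy. Put
\[
h(m)=\int_0^m\sigma(k)\,dk,\qquad \ell(m,k)=1-(1-m)\sigma(m)-k\sigma(k),
\]
and summarize the loss record by an index $\xi_t\in[0,1]$ that solves
\begin{equation}\label{store}
d\,h(\xi_t)=q(1-\xi_t)\sigma(\xi_t)\,dt-\frac qp\,S(dt)+dC_t.
\end{equation}
Here $C$ is the minimal non-decreasing process that keeps $h(\xi)$ non-negative. This is a reflected equation for $h(\xi)$ with Lipschitz drift. As in Loynes \cite{Loy}, the solutions started from $0$ at time $-n$ increase to a solution on $\mathbb R$, which is adapted and jointly stationary with $S$. We always use this solution. The strategy $L^\gamma$ pays out $x$ at once and afterwards pays dividends at the rate
\begin{equation}\label{rateS}
p\,\ell(\xi_t,e^{-qt}\xi_0)^+.
\end{equation}

Next we describe the worst case. Let $m^*=\min(1,\gamma)$ and $N(m)=m/(\gamma-m)$ for $0\le m<m^*$. Let $\Pi$ be a Poisson process on $\mathbb R\times(0,m^*)$ with mean measure $q\,dt\,N(dk)$, and put
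\[
\xi^*_t=\inf\big\{1-(1-k)e^{-q(t-s)}:\ (s,k)\in\Pi,\ s\le t\big\}.
\]
So $\xi^*$ drifts upwards and is cut down to $k$ at each point $(t,k)$ of $\Pi$ below its path. Let $S^\gamma$ have a claim of size $\frac pq(h(\xi^*_{t-})-h(\xi^*_t))$ at each jump time of $\xi^*$. In this model we let the company observe the whole past of $\Pi$.

The following is our second main result.

\begin{theorem}\label{t:minimax}
Let $0<\rho<1$. The function $\alpha$ is increasing, concave and continuously differentiable, and there is a $\gamma>0$ with $\alpha'(\gamma)=\rho$. For this $\gamma$ and all $x\ge0$:
\begin{enumerate}
\item[(a)] For every stationary claim process with loss ratio $\rho$,
\[
V(x)\ge J(L^\gamma;x)\ge x+\frac pq\,\Phi(\rho).
\]
\item[(b)] The process $S^\gamma$ is stationary with loss ratio $\rho$, and its optimal value is
\[
V(x)=x+\frac pq\,\Phi(\rho).
\]
\end{enumerate}
\end{theorem}

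Thus $(L^\gamma,S^\gamma)$ is a saddle point. Under $S^\gamma$, a large claim is followed by a period of few and small claims. The chance of reaching such a period at most repays the cost of holding capital, so capital is worth only its face value.

The same proof gives a slightly smaller guarantee for a strategy that needs no history. It belongs to the affine class of Avanzi \& Wong \cite{AW} and Albrecher \& Cani \cite{AC}.

\begin{proposition}\label{p:affine}
Let $0<\rho<1$ and $a=\sqrt{\rho(2-\rho)}$. For every stationary claim process with loss ratio $\rho$, paying out $x$ and then paying at the rate $(1-a)p+qX_t$ yields at least $x+(1-a)p/q$. Moreover,
\[
\tfrac12(1-\rho)^2<1-a\le\Phi(\rho)\le\rho-1-\log\rho
\qquad\text{and}\qquad \Phi(\rho)<(1-\rho)^2.
\]
\end{proposition}

Now let $V(x,\lambda)$ be the value function of \cite{AAM} for initial intensity $\lambda$, and let $\pi$ be the stationary law of (\ref{shot}). Given $\mathcal F_0$, our strategies are admissible in the model started from $\lambda_0$. Since $V(x,\cdot)$ is non-increasing \cite[Prop.\ 3.1]{AAM}, we obtain the following.

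\begin{corollary}\label{c:shot}
For all shot-noise parameters with $\rho=\lav\E U/p<1$,
\[
V(x,\underline\lambda)\ge\int V(x,\lambda)\,\pi(d\lambda)\ge x+\max\Big\{\frac p{q+\lav},\ R,\ \frac pq\Phi(\rho)\Big\}\ge x+\tfrac12\VCL(0).
\]
\end{corollary}

\section{Asymptotic sharpness for Cox models}\label{s:asym}

The claim sizes of $S^\gamma$ depend on earlier claims. We now show that clustering of i.i.d.\ claims can do the same damage when the discount rate is small. The proofs are in Appendix \ref{a:asym}.

Fix $p,\lav$ and $F_U$ with $\rho=\lav\E U/p<1$. Let $V_{\inf}(x)$ be the infimum of $V(x)$ over all stationary Cox models with $\nu_t=\lambda_tF_U$ and $\E\lambda_0=\lav$.

\begin{theorem}\label{t:sharp}
Uniformly in $x\ge0$,
\[
\lim_{q\downarrow0}q\big(V_{\inf}(x)-x\big)=p\,\Phi(\rho).
\]
The limit is the same if the intensity may take only three values.
\end{theorem}

\begin{corollary}\label{c:sharp}
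For every $x\ge0$,
\[
\lim_{q\downarrow0}\frac{V_{\inf}(x)}{\VCL(x)}=\frac{\Phi(\rho)}{(1-\rho)\phi(x)}<1.
\]
At $x=0$ this limit tends to $1/2$ as $\rho\uparrow1$, so the constant in Theorem \ref{t:half} is best possible. There is no $c>0$ such that $V(x)\ge c\,\VCL(x)$ for all stationary Cox models, all $p,q$ and all $x$.
\end{corollary}

In particular, for every claim size distribution of finite mean, every positive loading and all small $q$, some observed stationary intensity makes the shareholders strictly worse off than a constant one.

\section{Numerical results}\label{s:num}

The first table gives values at zero capital as fractions of $p/q$. At the loadings $0.07$ and $0.2$ used in \cite{AAM}, the affine strategy secures more than $97\%$ of the minimax value.
\begin{center}
\begin{tabular}{lcccc}
\hline
safety loading $\eta$ & 0.07 & 0.2 & 0.5 & 1\\
\hline
affine guarantee $1-a$ & 0.00214 & 0.0140 & 0.0572 & 0.134\\
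minimax value $\Phi(\rho)$ & 0.00216 & 0.0143 & 0.0594 & 0.140\\
Cram\'er--Lundberg limit $(1-\rho)^2$ & 0.00428 & 0.0278 & 0.111 & 0.250\\
\hline
\end{tabular}
\end{center}

Next take Example 1 of \cite{AAM}, with exponential claims of rate $\mu=10$, $\lav=47/28$ and $p=141/700$. Here $\VCL$ is known in closed form \cite[Sec.\ 2.4]{Sch}.
\begin{center}
\begin{tabular}{lccccc}
\hline
$q$ & $\VCL(0)$ & $p/(q+\lav)$ & $R$ & $p\Phi(\rho)/q$ & $p/q$\\
\hline
0.2 & 0.107 & 0.107 & 0.087 & 0.014 & 1.01\\
0.01 & 0.441 & 0.119 & 0.363 & 0.288 & 20.1\\
0.001 & 5.02 & 0.120 & 2.88 & 2.88 & 201\\
\hline
\end{tabular}
\end{center}
For $q=0.01$, no stationary Cox model with these averages reduces the value at zero capital by more than $18\%$, while some multiply it by $45$.

The value $q=0.2$ is the one used in \cite{AAM}. It satisfies $\lav\mu p\le(q+\lav)^2$, so the classical optimal barrier is zero and $\VCL(x)=x+p/(q+\lav)$. The lower bound in Proposition \ref{p:basic} uses only $\E\lambda_t=\lav$ for $t\ge0$, which also holds for a shot-noise intensity started at $\lav$. This proves the inequality $V(x,\lav)\ge\VCL(x)$ observed in that example.

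\section{Conclusion and Outlook}\label{s:concl}

At zero initial capital, an observed stationary claim intensity affects shareholders asymmetrically. Relative to the Cram\'er--Lundberg model, the gain has no universal bound, while the loss is at most one half. If only stationarity and a positive loading are known, the guaranteed value is exactly $x+p\Phi(\rho)/q$.

Three questions remain open. We do not know the best constant within the shot-noise class (\ref{shot}), since our extremal intensities are not of that form. We do not know whether Theorem \ref{t:half} remains true when only the claims are observed. Finally, if the loss record before the founding date is unavailable, our results place the minimax value between $x+(1-a)p/q$ and $x+p\Phi(\rho)/q$, but do not determine it.

\appendix
\section{Appendices}

From Appendix \ref{a:cox} on, we measure time in units of $1/q$ and money in units of $p/q$, so that $p=q=1$. For lower bounds it suffices to take $x=0$.

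The upper bounds use the usual \emph{verification argument}. Let $\theta_t$ be a Markov state driving the claims. Let $w(y,\theta)\ge0$ be defined for $y\ge0$, with slope at least $1$ in $y$. Write $e^{-t}\mathcal Lw$ for the drift of $e^{-t}w(X_t,\theta_t)I_{\{t<\tau\}}$ when no dividends are paid, and suppose that $\mathcal Lw\le0$. A dividend lowers $w$ by at least its amount. The chain rule for finite variation processes and compensation of the jumps then show that
\[
e^{-t}w(X_t,\theta_t)I_{\{t<\tau\}}+L_0+\int_{(0,t]\cap(0,\tau)}e^{-s}dL_s
\]
is a non-negative local supermartingale for every admissible $L$. Hence $V(x)\le\E\,w(x,\theta_0)$.

\subsection{Proofs of Section \ref{s:basic}}\label{a:basic}

\textit{Proof of Proposition \ref{p:basic}.}
The upper bound follows from $L_t\le x+pt$ before ruin. Paying out $x$ and then all premiums gives
\begin{equation}\label{run}
V(x)\ge x+p\int_0^\infty e^{-qt}\,\Prob(S(0,t]=0)\,dt.
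\end{equation}
By Jensen's inequality, $\Prob(S(0,t]=0)=\E\exp(-\int_0^t\lambda_sds)\ge e^{-\lav t}$, which gives the lower bound.

In (\ref{shot}), fix $d$ and take $Y_k=d(\lav-\underline\lambda)/\beta$. Separating base claims, catastrophes in $(-T,t]$ and older catastrophes, we get
\[
\Prob(S(0,t]>0)\le\underline\lambda t+\beta(T+t)+\lav e^{-dT}/d
\]
for every $T>0$. So this probability tends to $0$ as $\underline\lambda,\beta\downarrow0$, and the right-hand side of (\ref{run}) tends to $x+p/q$. \eop

\noindent\textit{Proof of Proposition \ref{p:CL}.}
Let $X^0$ be the surplus without dividends and $\tau_0$ its ruin time. The dividends paid up to time $t$ and before ruin are at most
\[
\overline X_t=\sup\{X^0_u:\ u\le t,\ u<\tau_0\}\le x+pt.
\]
Hence $q\VCL(x)\le\E\int_0^\infty e^{-s}q\overline X_{s/q}\,ds$. Since $\overline X_t/t\to p(1-\rho)I_{\{\tau_0=\infty\}}$ a.s., dominated convergence gives the upper estimate.

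Conversely, let $0<r<p(1-\rho)$ and pay at rate $r$ from time $T$ on. There is no ruin if $\tau_0=\infty$ and $X^0_t\ge rt$ for all $t\ge T$. The probability of this event tends to $\phi(x)$ as $T\to\infty$. Now let $q\downarrow0$, then $T\to\infty$, and then $r\uparrow p(1-\rho)$. \eop

\subsection{Proofs of Section \ref{s:cox}}\label{a:cox}

Either let $t_0=-\infty$ and let $M$ be the target capital, or let $t_0=0$ and let $M$ solve (\ref{M}) with $M_0=0$. At each $s>t_0$, found a company with zero capital and dividend rate (\ref{rateC}). Denote its shortfall by $D^s$, so that $D^s_s=M_s$, and its date of ruin by $\tau^s$.

\begin{lemma}\label{l:uniform}
Condition on the environment. For every $t>t_0$, the measure
\[
n_t(B)=\int_{t_0}^te^{-(t-s)}\,\Prob(D^s_t\in B,\ \tau^s>t)\,ds
\]
is Lebesgue measure on $[0,M_t]$.
\end{lemma}

\noindent\textit{Proof.}
The measure $n_t$ is carried by $[0,M_t]$. Put $g_t(j)=n_t((-\infty,j])$ and
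\[
\Delta_t=\sup_{j\le M_t}|g_t(j)-j^+|\le1.
\]
Fix $t$ and $j\in(0,M_t]$. Let $\varphi$ solve $\varphi'(u)=-K_u(\varphi(u))$ for $u\le t$, with $\varphi(t)=j$. Then
\[
(M-\varphi)'=1-\vartheta_u(M-\varphi)\quad\text{with }1\le\vartheta_u\le1+\lambda_u,
\]
so $(M-\varphi)\exp(\int\vartheta)$ is strictly increasing. It is non-negative at $t$. It is negative near $t_0$, because $\varphi(u)\ge je^{t-u}$. Let $u_0\in(t_0,t]$ be its zero and put $c=\min(M,\varphi)$. Then $c=M$ before $u_0$ and $c=\varphi$ after $u_0$, so
\begin{equation}\label{ceq}
c'(u)=I_{\{u<u_0\}}-(1+\lambda_u)c(u)+\int(c(u)-z)^+\nu_u(dz).
\end{equation}

Consider the event $B^s_u=\{\tau^s>u,\ D^s_u\le c(u)\}$ for $s\le u\le t$. Recall that $D^s$ follows the same flow as $\varphi$ and jumps only upwards. If $s>u_0$, then $D^s_s>\varphi(s)$, and $B^s_u$ is empty. If $s\le u_0$, the event holds at $u=s$ and is preserved between claims. It fails permanently at the first claim whose size $z$ satisfies $D^s_{u-}+z>c(u)$. In both cases, $\Prob(B^s_u)$ is absolutely continuous in $u$, with
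\[
\frac{d}{du}\Prob(B^s_u)=-\lambda_u\Prob(B^s_u)+\int\Prob(\tau^s>u,\ D^s_u\le c(u)-z)\,\nu_u(dz).
\]
Integrating over $s$ with weight $e^{-(u-s)}$, we find that $\widetilde c(u)=g_u(c(u))$ satisfies
\[
\widetilde c\,'(u)=I_{\{u<u_0\}}-(1+\lambda_u)\widetilde c(u)+\int g_u(c(u)-z)\,\nu_u(dz).
\]
Subtract (\ref{ceq}). For finite $T\in[t_0,t]$ and $\Gamma(u)=\exp\int_T^u(1+\lambda_r)dr$, this gives
\[
\Gamma(t)\,|g_t(j)-j|\le\Delta_T+\int_T^t\lambda_u\Gamma(u)\Delta_u\,du.
\]
By right-continuity of $g_t$, the supremum of the left-hand side over $j\in(0,M_t]$ is $\Gamma(t)\Delta_t$. Gronwall's inequality yields $\Delta_t\le e^{-(t-T)}\Delta_T$. If $t_0=0$, take $T=0$, where $\Delta_0=0$. Otherwise let $T\to-\infty$. \eop

\noindent\textit{Proof of Proposition \ref{p:R}.}
Put
\[
G(y)=1-y-\lav\E\min(U,y).
\]
This function is strictly decreasing, with a zero $y_0\in(0,1)$, and $R=\int_0^{y_0}G$. By Lemma \ref{l:uniform}, the weighted dividend rate of all companies at time $t$ has conditional mean
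\[
r_t=\int_0^{M_t}\big(K_t(M_t)-K_t(j)\big)\,dj
\]
given the environment. The integrand is non-negative for $j\le M_t$ and non-positive for $j\ge M_t$. Replacing the upper limit by $y_0$ can therefore only lower the integral. By (\ref{M}),
\begin{equation}\label{key}
r_t\ge\int_0^{y_0}\big(1-K_t(j)\big)\,dj-y_0M_t'.
\end{equation}
By stationarity, the mean dividend rate at time $t$ of the company founded at $s$ equals the mean rate at time $t-s$ of the company founded at $0$. Hence $\E r_t=J(L^C;0)$ for every $t$. Now integrate (\ref{key}) over $[0,1]$ and take expectations. Since $\E M_1=\E M_0$ and $1-\E K_t(j)=G(j)$, we get $J(L^C;0)\ge R$. \eop

\noindent\textit{Proof of Proposition \ref{p:2R}.}
The first inequality is Proposition \ref{p:R} for a constant environment. For the second, let $k(y)=1+\lav\Prob(U>y)$, so that $G(y)=1-\int_0^yk$. Put $u=\sum_{n\ge1}k^{*n}$. Let $W(x)=1+\int_0^xu$ for $x\ge0$ and $W(x)=0$ for $x<0$; this is the scale function of the model. From $u=k+k*u$ we get, for $x\ge0$,
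\begin{equation}\label{u}
u(x)=\int_{[0,x]}k(x-y)\,W(dy)=W(x)+\lav\E\big(W(x)-W(x-U)\big).
\end{equation}
Integrating the first equality gives
\begin{equation}\label{GW}
\int_{[0,x]}G(x-y)\,W(dy)=1.
\end{equation}
As $k$ is right-continuous and non-increasing and $k*u$ is continuous, $u$ is lower semicontinuous. Also $u(x)\ge W(x)\ge1+x$. So $u$ attains its minimum at some $b\ge0$. Put $v=1/u(b)$.

We first recall why $\VCL(0)\le v$ (cf.\ \cite{APP}). The function $w(x)=v\varepsilon^{-1}\int_0^\varepsilon W(x+r)dr$ is non-negative on $\mathbb R$. On $[0,\infty)$ it is $C^1$ with $w'\ge1$, and $\mathcal Lw\le0$ by (\ref{u}). Apply the verification argument and let $\varepsilon\downarrow0$.

It remains to show that $v\le2R$. By the choice of $b$,
\[
\omega(dy)=\big(v\,u(b-y)-1\big)\,dy+v\,\delta_b(dy)
\]
is a positive measure on $[0,b]$. Equations (\ref{u}) and (\ref{GW}) at $x=b$ read
\begin{equation}\label{om}
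\int k\,d\omega=G(b),\qquad\int G\,d\omega=v-\int_0^bG.
\end{equation}
In particular $G(b)>0$, so $b<y_0$. Since $k$ is non-increasing, we have for $0\le y\le b$
\[
G(y)G(b)\le\frac{G(y)^2+G(b)^2}{2}=\int_y^{y_0}Gk+\int_b^{y_0}Gk\le k(y)\Big(2R-\int_0^bG\Big).
\]
Integrate with respect to $\omega$, use (\ref{om}) and divide by $G(b)$. This gives $v\le2R$. \eop

\noindent\textit{Proof of Proposition \ref{p:trend}.}
Use Lemma \ref{l:uniform} with $t_0=0$, and count only the dividends paid before $T$. Inequality (\ref{key}) does not require stationarity, so
\[
\int_0^TJ_s\,ds\ge\E\int_0^Tr_t\,dt\ge TR-y_0\E M_T\ge TR-1.
\]
Apply Proposition \ref{p:2R} and return to the original units. \eop

\subsection{Proofs of Section \ref{s:minimax}}\label{a:minimax}

\begin{lemma}\label{l:ballot}
Let $\sigma:[0,1]\to(0,1]$ be any Lipschitz function, and define $h$, $\ell$ and $\xi$ from it as in Section \ref{s:minimax}. For a stationary claim process with loss ratio $\rho$, the strategy $L$ with rate (\ref{rateS}) satisfies
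\begin{equation}\label{ballot}
J(L;0)\ge\E\int_0^{\xi_0}\ell(\xi_0,k)\,dk,\qquad\text{and}\qquad\E\big[(1-\xi_0)\sigma(\xi_0)\big]\le\rho.
\end{equation}
\end{lemma}

\noindent\textit{Proof.}
The second inequality follows by integrating (\ref{store}) over $(0,1]$ and taking expectations.

For the first, write $f_t=(1-\xi_t)\sigma(\xi_t)\ge0$. For $s<t$, the reflection formula reads
\[
h(\xi_t)=\max\Big\{h(\xi_s)+\int_s^tf_r\,dr-S(s,t],\ \sup_{s\le u\le t}\Big(\int_u^tf_r\,dr-S(u,t]\Big)\Big\}.
\]
So $h(\xi_t)-h(\xi_s)\le\int_s^tf_r\,dr$. Since $h^{-1}$ is increasing and $C^1$, this gives $d\xi_t\le(1-\xi_t)dt$, that is,
\begin{equation}\label{lip}
e^t\xi_t-e^s\xi_s\le e^t-e^s,\qquad s<t.
\end{equation}

Put $k_u=e^{-u}\xi_0$, and suppose that $\xi_u>k_u$ for all $u\in(0,t]$. On this interval $C$ does not increase, and $\ell(\xi_u,k_u)\ge\xi_u-k_u>0$ because $\sigma\le1$. Moreover,
\[
d\big(h(\xi_u)-h(k_u)\big)=\big(1-\ell(\xi_u,k_u)\big)\,du-S(du).
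\]
Hence the surplus is $X_u=h(\xi_u)-h(k_u)>0$ on $(0,t]$, and the company is alive at time $t$. We count only the dividends paid at such times $t$. Shifting time by $-t$ and using stationarity, we obtain
\[
J(L;0)\ge\E\int_{\mathcal S}\ell(\xi_0,e^s\xi_s)\,e^s\,ds,
\]
where $\mathcal S=\{s<0:\ e^u\xi_u>e^s\xi_s\text{ for all }u\in(s,0]\}$.

On $\mathcal S$, the map $s\mapsto e^s\xi_s$ is increasing. By (\ref{lip}), it is therefore $1$-Lipschitz as a function of $e^s$. Its range contains $(0,\xi_0)$. Indeed, for $0<k<\xi_0$ let $s=\sup\{u\le0:e^u\xi_u\le k\}$, which is finite since $\xi\le1$. Then $e^s\xi_s\le k$ by (\ref{lip}), so $s<0$. Right-continuity gives $e^s\xi_s=k$, and thus $s\in\mathcal S$.

A $1$-Lipschitz map does not increase Lebesgue measure. So the image of the measure $e^sds$ on $\mathcal S$ dominates Lebesgue measure on $(0,\xi_0)$. As $\ell(\xi_0,k)\ge0$ for $k\le\xi_0$, the first inequality in (\ref{ballot}) follows. \eop

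From now on $\sigma$ is given by (\ref{sigma}), unless stated otherwise. Put
\[
Q(m)=m-\int_0^mk\sigma(k)\,dk+(1-m)(\gamma-m)\sigma(m),\qquad A(m)=(\gamma-m)\sigma(m).
\]

\begin{lemma}\label{l:ode}
The function $\sigma$ is non-decreasing, Lipschitz on $[0,1]$ and $C^1$ on $[0,m^*]$. We have $Q=\alpha(\gamma)$ on $[0,m^*]$ and $Q\ge\alpha(\gamma)$ on $[0,1]$. On $[0,m^*)$,
\begin{equation}\label{AN}
AN'=(1+N)\sigma,\qquad 1+(1-m)A'=(1+N)A.
\end{equation}
\end{lemma}

\noindent\textit{Proof.}
For $m\le m^*$ write $g=\gamma-m$ and $P(s)=1+gE_\gamma(s)$. Then $\sigma'(m)=\int_0^\infty e^{-s}E_\gamma P^{-2}ds$. Here $E_\gamma P^{-2}$ is at most $s$ if $\gamma\le1$, and at most $1/(\gamma-1)$ if $\gamma>1$. This gives the stated regularity. From $E_\gamma'=1+(\gamma-1)E_\gamma$ we get
\[
-\frac{d}{ds}\frac{e^{-s}}{P}=e^{-s}\Big(\frac{1+g}{P}-\frac{(1-m)gE_\gamma}{P^2}\Big).
\]
Integration over $s$ yields
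\[
(1-m)(\gamma-m)\sigma'(m)=(1+\gamma-m)\sigma(m)-1.
\]
It follows that $Q'=0$ and $1+(1-m)A'=\gamma\sigma$ on $[0,m^*]$. Clearly $Q(0)=\alpha(\gamma)$. If $\gamma<m\le1$, then $\sigma(m)=1$ and $Q'(m)=m-\gamma>0$. Finally, (\ref{AN}) follows from $1+N=\gamma/(\gamma-m)$ and $N'=\gamma/(\gamma-m)^2$. \eop

Since $\int_0^m\ell(m,k)dk=Q(m)-\gamma(1-m)\sigma(m)$, the two lemmas give
\begin{equation}\label{lower}
J(L^\gamma;0)\ge\alpha(\gamma)-\gamma\rho
\end{equation}
for every $\gamma>0$ and every stationary claim process with loss ratio $\rho$.

\begin{lemma}\label{l:worst}
The process $S^\gamma$ is stationary with loss ratio $\rho_\gamma=\E[(1-\xi^*_0)\sigma(\xi^*_0)]\in(0,1)$. Its optimal value satisfies $V(x)\le x+\E A(\xi^*_0)$. Moreover,
\[
\E A(\xi^*_0)=\alpha(\gamma)-\gamma\rho_\gamma,\qquad\E\xi^*_0=\alpha(\gamma).
\]
\end{lemma}

\noindent\textit{Proof.}
\underline{The law of $\xi^*$.} Stationarity is clear. The void probabilities of $\Pi$ give, for $m<m^*$,
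\[
H(m):=\Prob(\xi^*_0>m)=\exp\Big(-\int_0^m\log\frac{1-k}{1-m}\,N(dk)\Big)=\exp\Big(-\int_0^m\frac{N(k)}{1-k}\,dk\Big).
\]
Thus $-(1-m)H'=NH$. The last integral diverges at $m^*$, so $\xi^*_0<m^*$ a.s.

The process $e^t(1-\xi^*_t)=\sup\{(1-k)e^s:(s,k)\in\Pi,\ s\le t\}$ is non-decreasing. Almost surely it is at least $(1-m^*)e^t$ for all $t$. For each $m<m^*$, the points with $k\le m$ are locally finite, so the process is right-continuous and jumps only at points of $\Pi$. Hence $d\xi^*_t=(1-\xi^*_t)dt-dB_t$ with $B$ non-decreasing. By stationarity, the mean increase of $B$ per unit time is $\E(1-\xi^*_0)$. By the compensation formula, its jumps alone contribute
\[
\E\int(\xi^*_0-k)^+N(dk)=\int_0^{m^*}NH\,dm=\E(1-\xi^*_0).
\]
So $B$ has no continuous part. Therefore $d\,h(\xi^*_t)=(1-\xi^*_t)\sigma(\xi^*_t)dt-S^\gamma(dt)$, and the loss ratio is $\rho_\gamma$.

\underline{The upper bound.} Take $w(y,m)=y+A(m)$. For $y\ge0$ and $m<m^*$, define $\kappa\in[0,m]$ by $h(m)-h(\kappa)=\min(y,h(m))$. A company in state $(y,m)$ survives a cut to $k<m$ exactly when $k\ge\kappa$. The jump part of $\mathcal Lw$ is
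\begin{align*}
&\int_0^m\Big(A(k)I_{\{k\ge\kappa\}}-A(m)-\min\big(h(m)-h(k),y\big)\Big)N(dk)\\
&\qquad=\int_\kappa^m(AN'-\sigma N)\,dk-A(m)N(m)=\min(y,h(m))-A(m)N(m),
\end{align*}
by (\ref{AN}). Using (\ref{AN}) again,
\begin{equation}\label{Lw}
\mathcal Lw=1+(1-m)A'-y-A+\min(y,h)-AN=\min(y,h)-y\le0.
\end{equation}
On bounded time intervals the absolute jumps of $w$ have an integrable sum, since $A$ and $h$ are Lipschitz and $X_t\le x+t$. So the verification argument applies even if claim times accumulate, and $V(x)\le x+\E A(\xi^*_0)$.

\underline{The identities.} Let $\Psi=(1-m)(\gamma-m)\sigma H$. From $Q'=0$ and $-(1-m)H'=NH$ we get $\Psi'=-H$. Since $\Psi(0)=\alpha(\gamma)$ and $\Psi(m^*-)=0$, it follows that $\E\xi^*_0=\int_0^{m^*}H=\alpha(\gamma)$. Next,
\[
(m^2\sigma H)'=\Big(\frac{m^2\,\Psi}{(1-m)(\gamma-m)}\Big)'=\Big(\big(2\gamma-(1+\gamma)m\big)\sigma-m\Big)(-H').
\]
The function $m^2\sigma H$ vanishes at both ends of $(0,m^*)$, and $(2\gamma-(1+\gamma)m)\sigma=A+\gamma(1-m)\sigma$. Integration gives $\E A(\xi^*_0)+\gamma\rho_\gamma=\E\xi^*_0$. \eop

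\noindent\textit{Proof of Theorem \ref{t:minimax}.}
Apply (\ref{lower}) with an arbitrary parameter $\gamma'>0$ to the process $S^\gamma$. By Lemma \ref{l:worst},
\[
\alpha(\gamma')-\gamma'\rho_\gamma\le\alpha(\gamma)-\gamma\rho_\gamma.
\]
So $\alpha$ has the supergradient $\rho_\gamma>0$ at every $\gamma$, and is concave and increasing. The $\gamma$-derivative of $\gamma e^{-s}/(1+\gamma E_\gamma(s))$ is bounded in modulus by $e^{-s}(1+\gamma s)$, because $0\le\partial_\gamma E_\gamma\le sE_\gamma$. Hence $\alpha$ is $C^1$ and $\alpha'(\gamma)=\rho_\gamma$.

As $\gamma\downarrow0$ we have $\alpha(\gamma)/\gamma\to1$, so $\alpha'(0+)=1$. Also $\alpha(\gamma)=\E\xi^*_0<1$, so $\alpha'(\infty)=0$. Thus $\alpha'(\gamma)=\rho$ has a solution, and for it $\Phi(\rho)=\alpha(\gamma)-\gamma\rho$. Part (a) is now (\ref{lower}), and (b) follows from (a) and Lemma \ref{l:worst}. \eop

\noindent\textit{Proof of Proposition \ref{p:affine}.}
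Take $\sigma\equiv a$ in Lemma \ref{l:ballot}. On the time intervals counted in its proof, $X_u=a(\xi_u-k_u)$ and $\ell(\xi_u,k_u)=1-a+X_u$. So (\ref{ballot}) also holds for the affine strategy. It gives $\E\xi_0\ge1-\rho/a>0$ and, by Jensen's inequality,
\[
J\ge\E\Big((1-a)\xi_0+\frac a2\,\xi_0^2\Big)\ge\Big(1-\frac\rho a\Big)\Big(1-\frac{a+\rho}2\Big)=1-a.
\]
Applying this to the process in Theorem \ref{t:minimax}(b) gives
\[
\Phi(\rho)\ge1-a=1-\sqrt{1-(1-\rho)^2}>\tfrac12(1-\rho)^2.
\]
From $E_\gamma(s)\ge1-e^{-s}$ we get $\alpha(\gamma)\le\log(1+\gamma)$, and hence $\Phi(\rho)\le\rho-1-\log\rho$.

Since the supremum defining $\Phi(\rho)$ is attained, it remains to show $\alpha(\gamma)<(1-\rho)^2+\gamma\rho$ for every $\gamma>0$. The right-hand side is at least $\gamma-\gamma^2/4$. For $\gamma\le3/2$, we have $\log(1+\gamma)<\gamma-\gamma^2/4$. For $3/2<\gamma\le2$, we have $\alpha(\gamma)\le\alpha(2)=4\log2-2<15/16\le\gamma-\gamma^2/4$. For $\gamma>2$, we have $\alpha(\gamma)<1<(1-\rho)^2+\gamma\rho$. \eop

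\subsection{Proofs of Section \ref{s:asym}}\label{a:asym}

\textit{Proof of Theorem \ref{t:sharp}.}
The lower estimate is Theorem \ref{t:minimax}(a). For the upper estimate we replace each claim of $S^\gamma$ by a short catastrophe whose length is not known in advance. In normalized units the claim sizes are $\varepsilon U$ with $\varepsilon=q/p$, and the mean intensity must be $\rho/(\varepsilon\E U)$. Fix $\gamma$ with $\rho_\gamma<\rho$, and fix $m_1\in(0,m^*)$ and $\delta,\zeta>0$.

\underline{The environment.} Let a level $m_t\in(0,m_1]$ evolve in two modes.
\begin{itemize}
\item In the \emph{calm} mode, $m'=1-m$ until the level reaches $m_1$, where it stays. A catastrophe starts at rate $N(m)$.
\item In the \emph{catastrophe} mode, $h(m)$ decreases at speed $1/\delta$. The calm mode resumes at rate $N'(m)/(\delta\sigma(m)N(m))$.
\end{itemize}
A catastrophe that starts at level $m$ ends at or below $k\le m$ with probability $N(k)/N(m)$. In particular, it ends at a positive level. The process regenerates on reaching $m_1$ in the calm mode, with finite mean cycle length. We take its stationary version.

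Deleting the catastrophe periods leaves a process with the dynamics of $\min(\xi^*,m_1)$. So in the calm mode the level has the law of $\min(\xi^*_0,m_1)$. Per unit of calm time, a level $k<m_1$ is crossed downwards $N(k)H(k)$ times on average, and crossing $dk$ takes time $\delta\sigma(k)dk$. The catastrophe time per unit of calm time is therefore $\delta\rho_1$, where
\[
\rho_1=\int_0^{m_1}\sigma NH\,dk\ \uparrow\ \rho_\gamma\qquad\text{as }m_1\uparrow m^*.
\]
Define a load $c_t$ as $0$ in the calm mode below $m_1$, as $(1-m_1)\sigma(m_1)$ in the calm mode at $m_1$, and as $1+1/\delta$ in a catastrophe. Then
\[
\E c_0=\frac{(1-m_1)\sigma(m_1)H(m_1)+(1+\delta)\rho_1}{1+\delta\rho_1}.
\]
This is less than $\rho$ when $m_1$ is close to $m^*$ and $\delta$ is small, which we assume. Put
\[
\lambda_t=\lambda^0+\frac{c_t}{\E\min(\varepsilon U,\zeta)}.
\]
Since $\E\min(\varepsilon U,\zeta)/(\varepsilon\E U)\to1$, for all small $\varepsilon$ there is a constant $\lambda^0>0$ that gives the required mean intensity. This intensity takes three values. We let the company observe the level and the mode, which can only increase its value.

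\underline{Verification.} With $y=X+\zeta$, define
\[
w=y+A(m)\ \text{ in the calm mode},\qquad w=y+\frac{\min(y,h(m))}{N(m)}\ \text{ in a catastrophe}.
\]
For $y\ge0$, both functions are non-negative and concave in $y$, with left derivative $w_y\ge1$. Before ruin, $y\ge\zeta$. After a claim $z$, the quantity $wI_{\{t<\tau\}}$ is at most the value of $w$ at $y-\min(z,\zeta)$, whether or not the claim causes ruin. By concavity, claims contribute at most $-c_tw_y$ to $\mathcal Lw$.

In the calm mode below $m_1$, this gives
\[
\mathcal Lw\le1+(1-m)A'+N\Big(\frac{\min(y,h)}N-A\Big)-y-A\le0,
\]
as in (\ref{Lw}). At $m_1$, the term $(1-m)A'$ is replaced by $-(1-m)\sigma$. This is not larger, since $A'+\sigma=(\gamma-m)\sigma'\ge0$.

In a catastrophe, put $\chi=I_{\{y\le h\}}$, so that $w_y=1+\chi/N$. Write $\min(y,h)=h+\min(y-h,0)$. The chain rule holds for $\min(\cdot,0)$ with its left derivative, since $y-h$ has finite variation and hence no local time \cite[Ch.\ IV.7]{Pro}. Premiums, the motion of the level and the claims together contribute at most
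\[
1+\frac{-1/\delta+\chi(1+1/\delta)}{N}+\frac{N'\min(y,h)}{\delta\sigma N^2}-\Big(1+\frac1\delta\Big)\Big(1+\frac\chi N\Big)
=-\frac{1+N}{\delta N}+\frac{N'\min(y,h)}{\delta\sigma N^2}.
\]
By (\ref{AN}), the return to the calm mode contributes
\[
\frac{N'}{\delta\sigma N}\Big(A-\frac{\min(y,h)}N\Big)=\frac{1+N}{\delta N}-\frac{N'\min(y,h)}{\delta\sigma N^2}.
\]
These two expressions cancel, so $\mathcal Lw\le-w\le0$.

\underline{Conclusion.} We have $h/N\le\gamma$, and the catastrophe mode has probability at most $\delta$. So for all small $\varepsilon$ and all $x\ge0$,
\[
V(x)\le x+\zeta+\E A(\min(\xi^*_0,m_1))+\gamma\delta.
\]
Let $\varepsilon\downarrow0$, and then $\zeta,\delta\downarrow0$ and $m_1\uparrow m^*$. The bound on $V(x)-x$ tends to $\E A(\xi^*_0)=\Phi(\rho_\gamma)$. Finally let $\rho_\gamma\uparrow\rho$, and use that the convex function $\Phi$ is continuous on $(0,1)$. \eop

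\noindent\textit{Proof of Corollary \ref{c:sharp}.}
The limit follows from Theorem \ref{t:sharp} and Proposition \ref{p:CL}. It is less than $1$ because $\phi(x)\ge1-\rho$ and $\Phi(\rho)<(1-\rho)^2$. By Proposition \ref{p:affine}, $\Phi(\rho)/(1-\rho)^2\to1/2$ as $\rho\uparrow1$. For the last claim, let $x\to\infty$. The limit then tends to $\Phi(\rho)/(1-\rho)$, which tends to $0$ as $\rho\uparrow1$. \eop

\end{document}
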